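# Rate-Optimal Online Control without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown stochastic system whose cost functions are chosen by an adversary and revealed after each step. For linear systems, $\sqrt T$ regret is attainable by estimating the dynamics and acting optimistically. We show that neither linearity nor any model of the dynamics is needed. If the system mixes in $H$ steps and its steady-state costs are convex in the $d$ parameters of the policy, then a polynomial-time algorithm has regret $\tilde O(\mathrm{poly}(d)\sqrt{HT})$. This is optimal in $H$ and $T$ up to logarithms, whereas existing methods give $T^{2/3}$ in this generality. The proof reduces online convex optimization to a sequence of problems with $\tilde O(d^2)$ arms each, in a way that preserves switching costs.

## 1 Introduction

A learner operates a stochastic system
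$$x_{t+1}=\phi(x_t,u_t,w_t)$$
with state $x_t$, control $u_t$ and i.i.d. noise $w_t$. It knows neither $\phi$ nor the law of the noise. After each step it is shown an adversarially chosen function $c_t$ and pays $c_t(x_t,u_t)$. Its regret is its excess cost over $T$ steps relative to a policy from a class with $d$ parameters.

The problem is well understood for linear systems with additive noise and convex costs. Agarwal et al. [2] gave a policy class in whose parameters the cost is convex, and obtained $\sqrt T$ regret for known dynamics. For unknown dynamics, exploring first and then committing gives $T^{2/3}$ [13, 25]. Cassel, Cohen and Koren [9] reached the optimal $\sqrt T$ in polynomial time, and noted that the available model-free methods need strongly convex quadratic costs.

Their proof uses linearity twice. Linearity makes the cost convex in the policy. It also supplies a least-squares confidence ellipsoid, which carries information from the policies played to all the others.

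The first property holds far more widely than the second. Convexity survives multiplicative noise of arbitrary law. It also holds in convex-monotone systems [24], such as queues and input-convex recurrent networks [10]. These classes are nonparametric, and even simple members are hard to identify. For example, let $x_{t+1}=\max\{0,\langle\vartheta,u_t\rangle-\frac12\}$, with $\|u_t\|\le1$ and $\vartheta$ a uniformly random unit vector in $\mathbb R^d$. Every learner then sees only zeros with probability at least $1-Te^{-d/8}$.

The best general method we know of for such systems holds each policy for a long batch and passes the realized costs to a bandit convex optimization algorithm [5, 7]. Its regret is of order $T^{2/3}$. The obstacle is that every change of policy causes a transient, and adversarial bandits with switching costs require $T^{2/3}$ regret up to logarithms [11].

We prove that convexity alone gives the optimal rate. One polynomial-time algorithm has regret $\tilde O(\mathrm{poly}(d)\sqrt{HT})$ on every system that mixes in $H$ steps and has convex steady-state costs (Theorem 1). The state may be hidden and infinite-dimensional, and the bound contains no measure of the complexity of the dynamics. To our knowledge this rate was not known even without a limit on computation. For bounded noise, the theorem recovers the rate of [9] as a special case, with a larger polynomial in the dimensions.

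**Techniques.** Outputs recorded under a policy can be replayed on any cost function, including those revealed later. For finitely many policies, replay can replace the model in the scheme of [9], which runs a low-switching experts algorithm on optimistic losses. The difficulty is to pass from finitely many policies to a convex set of them, since replay says nothing about a policy that was never played.

We keep a log-concave distribution over the parameters, and play only $\tilde O(d^2)$ points near its mean. From these we build approximate supporting planes of the cumulative cost. Once the planes become steep, a geometric inequality shows that the learner is ahead of the average of their upper envelope, by a constant fraction of their steepness. We spend this lead on flattening the distribution, which absorbs the error of the planes at every distance from the mean.

**Related work.** For linear systems, fixed and stochastic convex costs were treated in [23] and [8]. Plevrakis and Hazan [23] observed that stochastic costs reduce to stochastic bandit convex optimization [1]. For unknown nonlinear systems, Kakade et al. [16] assume a known feature map and a planning oracle, while Lin et al. [19] estimate a model and bound a local notion of regret. Xu [27] reduces the control of a known linear system to learning with switching costs. Convex losses with few switches are handled in [4] when the losses are fully known. Reusing observed outcomes to evaluate other losses also appears in performative prediction [15].

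Our reduction borrows several ideas from bandit convex optimization; see [6] for the current regret bounds there. Hazan and Li [14] extract a convex lower bound from a finite-armed algorithm with confidence intervals, using exponentially many arms. Cancelling estimation error with a negative regret term, through increasing learning rates or bonuses, appears in [7, 12, 17, 28]. Our flattening step is a version of that idea. Finite differences at a random point were used to approximate subgradients in [18]. The new ingredients are the inequality of Lemma 7 and its use to make every stage pay for itself, with polynomially many arms.

## 2 Preliminaries

### 2.1 Problem setup

We absorb the plant and the controller's memory into a hidden state $\xi_t$ in an arbitrary measurable space. The learner selects policy parameters $a_t$ from a convex body $\mathcal S\subset\mathbb R^d$, and
$$(\xi_{t+1},y_t)=\Phi(\xi_t,a_t,w_t).$$
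Here $y_t\in\mathcal Y$ is the nominal output, $\xi_1$ is fixed, and the $w_t$ are i.i.d. Both $\Phi$ and the noise law are unknown. At step $t$ the learner:

1. chooses $a_t\in\mathcal S$;
2. observes an output $\tilde y_t\in\mathcal Y$ and a function $c_t$ on $\mathcal Y$;
3. pays $c_t(\tilde y_t)$.

On a first reading one may take $\tilde y_t=y_t$. The distinction lets us treat policies that can only be implemented approximately. No quantity depends on later noise or on later coin flips of the learner. If $y_t^a$ is the nominal output under the constant choice $a$, then
$$\mathrm{regret}_T(a)=\sum_{t=1}^T\big[c_t(\tilde y_t)-c_t(y_t^a)\big].$$

Fix $\delta\in(0,1/4)$. We assume the following, for a known integer $H\le T$ and a known $\Delta\ge0$.

- **Oblivious bounded costs.** The functions $c_t:\mathcal Y\to[0,1]$ are fixed in advance and are otherwise arbitrary.
- **Mixing.** There are functions $J_1,\dots,J_T:\mathcal S\to[0,1]$, the steady-state costs, with this property. If $a$ is held fixed starting from any reachable state, and $h\ge H$, then the $h$-th nominal output $y$ satisfies $|\mathbb E c_t(y)-J_t(a)|\le T^{-1/2}$ for all $t$.
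- **Convexity.** Every $J_t$ is convex.
- **Small implementation error.** For every learner, with probability at least $1-\delta$,
$$\sum_{t\le T}\max_s|c_s(\tilde y_t)-c_s(y_t)|^2\le\Delta^2.$$

Running time counts arithmetic operations, evaluations of the $c_t$, and membership queries to $\mathcal S$. After an affine change of variables, $\mathcal S$ contains the unit ball and has radius $\mathrm{poly}(d)$. Unmarked vector norms are Euclidean.

### 2.2 Convex plants and Disturbance Action Policies

We now give concrete conditions that imply these assumptions. Consider $x_{t+1}=\phi(x_t,u_t,w_t)$, with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $x_1=0$. Fix a convex cone $\mathcal K\subseteq\mathbb R^{d_x}$ containing $0$, and write $x\preceq x'$ for $x'-x\in\mathcal K$.

The plant is *convex* if, for every $w$, the map $\phi(\cdot,\cdot,w)$ is convex in $(x,u)$ and nondecreasing in $x$ with respect to $\preceq$. Its costs $c_t(x,u)$ are required to be convex, 1-Lipschitz, and nondecreasing in $x$ with respect to $\preceq$.

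The plant is *stable* if $\|\phi(0,0,w)\|\le W$ and any two trajectories driven by the same noise satisfy
$$\|x_{t+h}-x'_{t+h}\|\le\kappa(1-\gamma)^h\|x_t-x_t'\|+\kappa\sum_{i=1}^h(1-\gamma)^{i-1}\|u_{t+h-i}-u'_{t+h-i}\|,\tag{1}$$
where $\kappa\ge1$ and $0<\gamma\le1$.

Let $o_t=o(w_t)\in\mathbb R^{d_o}$ be a signal with $\|o_t\|\le W$, and put $o_t=0$ for $t\le0$. Following [2], a Disturbance Action Policy (DAP) plays
$$u_t=\sum_{h=1}^{H_0}M^{[h]}o_{t-h},\qquad\|M\|_F\le R_{\mathcal M},$$
where $R_{\mathcal M}\ge1$. After step $t$ the learner has an estimate $\hat o_t$ with $\|\hat o_t\|\le W$. We assume that $\sum_t\|\hat o_t-o_t\|^2\le C_o^2$ with probability at least $1-\delta$, whichever parameters it plays. All these constants are known.

A measured signal has $C_o=0$. Without access to the disturbances, unknown time-varying linear systems can force linear regret [22].

### 2.3 Background results

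**Fact A** ([3], with the constants quoted in [9]). The polynomial-time experts algorithm $\mathrm{BFPL}^\star_{\delta'}$ has the following guarantee on any fixed sequence of $N$ loss vectors in $[0,1]^m$. With probability at least $1-\delta'$, its regret is at most $150Q$ and it switches experts at most $135Q$ times, where $Q=\sqrt{N\log m\log(2/\delta')}$.

**Fact B** ([21, Section 5]). Linear images of log-concave vectors are log-concave. A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1, and $\Pr(|X|>s)\le e^{1-s}$.

**Fact C** (sampling and rounding [20, 21]). Let $U$ be a convex function on $\mathcal S$, given by an evaluation oracle, with $\max U-\min U\le B$. Let $Z$ have density proportional to $e^{-U}$ on $\mathcal S$. In time $\mathrm{poly}(d,B,\log(1/\delta'))$ one can find, with probability at least $1-\delta'$, affine coordinates in which
$$\|\mathbb EZ\|_1\le10^{-3}\quad\text{and all eigenvalues of }\mathrm{Cov}(Z)\text{ lie in }[1,2].\tag{2}$$

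## 3 Algorithm and Main Result

Divide time into $N=\lfloor T/H\rfloor$ *rounds* of $H$ steps, and act arbitrarily in the leftover steps. From now on, $a_k$ denotes the parameter held throughout round $k$. The *output* of the round is $\tilde y_{kH}$, and its *loss function* $\ell_k$ is the average of its $H$ cost functions.

Given a confidence width $\alpha\ge1$, set
$$L=\Big\lceil2\log_2\frac{200dN}{\delta}\Big\rceil,\quad m=2d(2d+1)L,\quad\tau=\frac{10^{-7}}d,\quad\sigma=\frac{\tau^2}{4dL},\quad\varepsilon=\frac{\tau\sigma}{\sqrt d},$$
$$R=600mL^2\sqrt N+\frac{6\alpha\sqrt{mN}}\varepsilon,\quad\Lambda=1000(R+3),\quad\eta=\frac1{20000\,dL^2\Lambda},\quad\beta=600\tau\eta\Lambda.$$

The *anchors* $z_1,\dots,z_{2d}$ are the points $\pm e_i/32$. A *certificate* is a list $C=(b_j,v_j)_{j\le2d}$ with $b_j\ge0$ and $v_j\in\mathbb R^d$. Its *size* and its *envelope* are
$$|C|=\max_j\big(|b_j|+\|v_j\|_\infty\big),\qquad\psi_C(z)=\max_j\big\{b_j+\langle v_j,z-z_j\rangle\big\}.$$

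---

**Algorithm 1: Online control without a model**

Set $U\equiv0$ on $\mathcal S$. Repeat the following *stage* until $N$ rounds have been played.

1. Choose coordinates $z$ on $\mathcal S$ in which $Z\sim e^{-U}$ satisfies (2).
2. For each anchor $z_j$, draw $L$ independent *probes* uniformly from $z_j+[-\tau,\tau]^d$. The $m$ *arms* are the points $q$ and $q\pm\sigma e_i$, for all probes $q$ and all $i\le d$.
3. Set $C^-=0$ and start Algorithm 2 afresh on these arms. After each round it reports a function $\hat g$ on the arms. Then:
   - For each probe $q$, compute
$$b=\hat g(q),\qquad v_i=\frac{\hat g(q+\sigma e_i)-\hat g(q)}\sigma,\qquad v_i'=\frac{\hat g(q)-\hat g(q-\sigma e_i)}\sigma.$$
   The probe *passes* if $\|v-v'\|\le6\tau(b+\|v\|_\infty)$.
   - Form a certificate $C^+$ by taking $(b,v)$ from one passing probe of each anchor.
   - If $|C^+|<\Lambda$, set $C^-=C^+$ and continue. Otherwise, take $C$ on the segment $[C^-,C^+]$ with $|C|=\Lambda$, update $U\leftarrow(1-\beta)U+\eta\psi_C$, and end the stage.

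If a step cannot be completed, or step 1 exceeds its time bound, play a fixed parameter from then on.

---

**Algorithm 2: Optimistic replay on finitely many arms**

Store every output with the arm that produced it. Proceed in *epochs* as follows.

1. Freeze the outputs stored so far. Let $n(a)$ be their number for arm $a$, or 1 if there are none. Set $\rho(a)=\alpha/\sqrt{n(a)}$ and $\rho^*=\max_a\rho(a)$.
2. In round $k$, let $\hat f_k(a)$ be the average of $\ell_k$ over the frozen outputs of $a$, or 0 if there are none. Set $\bar f_k(a)=\hat f_k(a)-\rho(a)/\varepsilon$.
3. Choose among the arms with $\rho(a)\ge\rho^*-\varepsilon$, using a new copy of $\mathrm{BFPL}^\star_{\delta/(3N^2)}$ with losses $\frac12(\bar f_k(a)+\rho^*/\varepsilon)\in[0,1]$.
4. End the epoch when some arm $a$ has been played $n(a)$ times in it.

After round $k$, with sums over the rounds $l\le k$ of the stage, report
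$$\hat g_k(a)=\sum_l\hat f_l(a)-\theta_k,\qquad\text{where }\ \theta_k=\min_{a'}\sum_l\bar f_l(a')-1.$$

---

**Theorem 1.** *Under the assumptions of Section 2.1, run Algorithm 1 with $\alpha=2\sqrt L+1+\Delta$. For every $a\in\mathcal S$, with probability at least $1-4\delta$,*
$$\mathrm{regret}_T(a)=O\big((1+\Delta)\,d^{7.5}L^7\sqrt{HT}\big),$$
*with an absolute implied constant. The running time is $\mathrm{poly}(d,T,\log(1/\delta))$.*

Appendix A completes the proof and shows that the factor $\sqrt{HT}$ is necessary. We make no claim that the power of $d$ is optimal. The following consequence is proved in Appendix B.

**Corollary 2.** *For every stable convex plant and every DAP $M$, with probability at least $1-4\delta$,*
$$\mathrm{regret}_T(M)=\tilde O\Big(\kappa\gamma^{-1}R_{\mathcal M}(W+C_o)\,(H_0d_ud_o)^{7.5}\sqrt{H_0(H_0+\gamma^{-1})\,T}\Big).$$

The state dimension does not appear explicitly. Subject to stability, the corollary covers three classes of systems.

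- **Random linear systems** ($\mathcal K=\{0\}$). Here $x_{t+1}=A_tx_t+B_tu_t+\zeta_t$, where $(A_t,B_t,\zeta_t,o_t)$ is i.i.d. with an arbitrary unknown joint law and $o_t$ is measured. All convex Lipschitz costs are allowed.
- **Convex-monotone systems** ($\mathcal K=\mathbb R_+^{d_x}$). Examples are $x_{t+1}=[Ax_t+Bu_t+w_t]_+$ with $A$ entrywise nonnegative, and networks of any width and depth that are convex in $(x,u)$ and nondecreasing in $x$.
- **Convex plants with unmeasured additive noise.** Take $o_t=w_t$ and estimate it by online regression (Appendix B). For the linear systems of [9] with bounded noise, $C_o^2$ is logarithmic in $T$.

### 3.1 Prerequisites: replay and relative accuracy

Algorithm 2 follows the epoch structure of [9]. Freezing the data makes the losses of an epoch oblivious, as Fact A requires. Its bonus is $1/\varepsilon$ times larger than optimism alone would need. This gives the learner's lead over each arm, up to a common shift, with relative error $\varepsilon$. Relative error is the natural target, because bad arms can be played only rarely.

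### 3.2 Key idea: using the potential as the bonus

A supporting plane with an inexact slope is a lower bound only after we subtract a multiple of $\|z\|$. The result is not convex, which is the obstacle met in [9]. We cannot use their decomposition into a few convex pieces, since our norm changes at every stage.

Instead we use the inequality $\|z\|=O(d+U(z)-\min U)$. It allows us to subtract a small multiple of $U$ itself. This gives the factor $1-\beta$ in the update and keeps $U$ convex. The subtraction costs $O(\beta d/\eta)$ per stage, and Algorithm 2 costs $R$. Both are smaller than the lead $\Lambda/200$ that a completed stage earns (Lemma 7), so the number of stages does not matter.

### 3.3 Additional challenges

*Kinks.* The costs are not smooth, so finite differences at a fixed point need not approximate a subgradient. Random probes avoid large kinks, and the test $v\approx v'$ verifies that they have done so.

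*Overshoot.* The size of a certificate can jump when a different probe is selected. Interpolating with the previous certificate gives every update the same size.

## 4 Analysis

We first analyze a memoryless problem with switching costs, to which Theorem 1 reduces.

### 4.1 Simplified setting: OCO with a Hidden Channel

Each $a\in\mathcal S$ has an unknown output law $\nu_a$. Functions $\ell_1,\dots,\ell_N:\mathcal Y\to[0,1]$ are fixed in advance, and each $f_k(a)=\mathbb E_{y\sim\nu_a}\ell_k(y)$ is convex. In round $k$ the learner:

1. chooses $a_k\in\mathcal S$;
2. observes $\ell_k$ and an output drawn from $\nu_{a_k}$;
3. pays $f_k(a_k)+2\cdot\mathbf 1\{a_k\ne a_{k-1}\}$, where $a_0=a_1$.

Let $\mathrm{Reg}(a)$ be the total payment minus $\sum_kf_k(a)$. This is the hidden linear transform problem of [9], with an arbitrary channel in place of the linear map and with a price on switches.

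Call a run *$\alpha$-accurate* if the following holds for every stage, arm $a$, round $k\le N$ and $n\ge1$. The average of $\ell_k$ over the first $n$ outputs of $a$ in that stage, when these exist, is within $\alpha/\sqrt n$ of $f_k(a)$.

The analysis uses only this property and the fact that the $f_k:\mathcal S\to[0,1]$ are fixed and convex. It therefore applies however the outputs are generated, provided that they do not depend on the learner's later coin flips.

### 4.2 Analysis

**Theorem 3.** *Outside an event of probability at most $\delta$, every $\alpha$-accurate run of Algorithm 1 satisfies*
$$\sup_{a\in\mathcal S}\mathrm{Reg}(a)\le2\cdot10^7\,d^2L^3(R+3)=O\big(\alpha d^{7.5}L^6\sqrt N\big).$$

Within a stage, let $P_k$ be the learner's payment up to round $k$, and let $G_k=\sum_lf_l$ over the same rounds. The learner's *lead* over $a$ is $D_k(a)=G_k(a)-P_k$.

**Lemma 4 (reports).** *Outside an event of probability at most $\delta/3$, for every round $k$ of an $\alpha$-accurate run and every arm $a$,*
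$$P_k\le\theta_k+R,\qquad\hat g_k(a)\ge1,\qquad|\hat g_k(a)-(G_k(a)-\theta_k)|\le\varepsilon\hat g_k(a).\tag{3}$$

**Proof.** Let $\rho_l$ be the widths used in round $l$. Accuracy gives $|\hat f_l(a)-f_l(a)|\le\rho_l(a)$. For an arm with no outputs, this holds because $\alpha\ge1$. The definition of $\theta_k$ gives $\hat g_k(a)\ge1+\sum_l\rho_l(a)/\varepsilon$. The last two claims follow.

For the first claim, condition on the start of an epoch. The frozen outputs determine the losses that $\mathrm{BFPL}^\star$ would receive in all later rounds. Apply Fact A to each prefix of this sequence, padded with zeros. Take a union bound over at most $N$ prefixes and at most $N$ epochs in the whole run.

Since $Q\le L\sqrt N$, on every prefix of every epoch the regret in $\bar f$ against the retained arms is at most $300L\sqrt N$. The switches cost at most $270L\sqrt N+2$, including one on entering the epoch. The regret bound extends to the discarded arms. Indeed, such an arm has $\bar f_l(a)>1-\rho^*/\varepsilon$, while an arm of width $\rho^*$ has $\bar f_l\le1-\rho^*/\varepsilon$.

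Each completed epoch gives some arm its first output or doubles its number of outputs. A stage therefore has at most $m(1+\log_2N)+1\le mL$ epochs. At the $i$-th play of an arm we have $i\le2n(a)$, so its width is at most $\alpha\sqrt{2/i}$. By Cauchy–Schwarz, $\sum_l\rho_l(a_l)\le3\alpha\sqrt{mN}$. Since $f_l\le\bar f_l+2\rho_l/\varepsilon$ on the arms,
$$P_k\le\min_a\sum_l\bar f_l(a)+572mL^2\sqrt N+\frac{6\alpha\sqrt{mN}}\varepsilon\le\theta_k+R.\qquad\blacksquare$$

The rest of the analysis uses Algorithm 2 only through (3). Thus any finite-armed method that guarantees (3), under any form of feedback, gives regret $O(d^2L^3(R+3))$ on all of $\mathcal S$.

The next lemma collects standard properties of log-concave laws and is proved in Appendix C. Write $\bar U=U-\min U$.

**Lemma 5 (geometry).** *Let $U$ be convex and continuous, and let $Z\sim e^{-U}$ satisfy (2). Then:*

*(a) $\mathbb E|\langle v,Z\rangle-b|\ge\|v\|/4$ for all $v$ and $b$;*

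*(b) $\mathcal S$ contains the ball of radius $1/8$ around $\mathbb EZ$;*

*(c) $d+\|z\|\le12(d+\bar U(z))$ for all $z\in\mathcal S$;*

*(d) $\mathbb Ee^{\lambda\bar U(Z)}\le(1-\lambda)^{-d}$ for $0\le\lambda<1$.*

We now show that a certificate bounds the lead from below on all of $\mathcal S$.

**Lemma 6 (certificates).** *Outside an event of probability at most $\delta/3$, the following holds in every round $k$ in which (2) and (3) hold. Every anchor has a passing probe, and $C^+=(b_j,v_j)_j$ satisfies*
$$D_k(z)\ge b_j+\langle v_j,z-z_j\rangle-R-14\tau|C^+|\,(d+\|z\|)\qquad\text{for all }j\text{ and all }z\in\mathcal S.\tag{4}$$

**Proof.** All possible arms are within $1/16$ of $\mathbb EZ$, so they lie in $\mathcal S$ by Lemma 5(b). The function $G_k$ is convex with values in $[0,N]$. It is therefore $16N$-Lipschitz on the ball of radius $1/16$ around $\mathbb EZ$.

At a probe $q$, let $\nabla^+$ and $\nabla^-$ be the vectors of forward and backward difference quotients of $G_k$ with step $\sigma$. Call $q$ *smooth* if
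$$\|\nabla^+-\nabla^-\|\le\tau(1+\|\nabla^+\|_\infty).$$

*Smooth probes exist.* Condition on the start of the stage and on its coordinates. This fixes $G_k$ for every later $k$. Fix all coordinates of $q$ except the $i$-th, and write $F(q_i)=\operatorname{arsinh}\nabla_i^+$. Then $F$ is nondecreasing, $|F|\le\operatorname{arsinh}(16N)\le L$, and $\operatorname{arsinh}\nabla_i^-=F(q_i-\sigma)$.

Put $s_i=F(q_i)-F(q_i-\sigma)\ge0$. Its integral over the range of $q_i$ telescopes to at most $2\sigma L$, so $\mathbb Es_i\le\sigma L/\tau$. By Markov's inequality, $\sum_is_i\le2d\sigma L/\tau=\tau/2$ with probability at least $1/2$. On this event, the bound $\cosh(x-s)\le e^{|s|}\cosh x$ gives
$$0\le\nabla_i^+-\nabla_i^-\le s_ie^{s_i}\sqrt{1+(\nabla_i^+)^2}\le2s_i(1+|\nabla_i^+|).$$
Summing over $i$ shows that $q$ is smooth. The probability that some anchor lacks a smooth probe, in some stage and round, is at most $2dN^22^{-L}\le\delta/3$.

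*Smooth probes pass.* Let $\omega=b+\|v\|_\infty$. The reports at $q$ and $q+\sigma e_i$ are at most $\omega$, and the report at $q-\sigma e_i$ is at most $\omega+\|v-v'\|$. Since $\sqrt d\,\varepsilon/\sigma=\tau$, (3) gives, for every probe,
$$\|v-\nabla^+\|\le2\tau\omega,\qquad\|v'-\nabla^-\|\le2\tau\omega+\tau\|v-v'\|.\tag{5}$$
As $b\ge1$, we have $1+\|\nabla^+\|_\infty\le(1+2\tau)\omega$. A smooth probe therefore has $(1-\tau)\|v-v'\|\le(5+2\tau)\tau\omega$, and so it passes.

*Passing probes give lower bounds.* For a passing probe, (5) gives $\|\nabla^+-\nabla^-\|\le11\tau\omega$. A subgradient of $G_k$ at $q$ lies coordinatewise between $\nabla^-$ and $\nabla^+$, and hence is within $13\tau\omega$ of $v$. Using $\|q\|\le1$ and $\|q-z_j\|_1\le d\tau$, we get
$$G_k(z)-\theta_k\ge(1-\varepsilon)b+\langle v,z-z_j\rangle-d\tau\|v\|_\infty-13\tau\omega(1+\|z\|).$$
Now $\varepsilon b+d\tau\|v\|_\infty\le d\tau\omega$ and $P_k\le\theta_k+R$, which proves (4). $\blacksquare$

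The key step is that the envelope of any certificate has a large mean. Informally, if its planes nearly agree, then one of them rises from its anchor to the center. If they disagree, then their maximum gains from the spread of $Z$.

**Lemma 7 (gain).** *Suppose that (2) holds and $|C|=\Lambda$. Then*
$$\mathbb E\psi_C(Z)\ge\Lambda/200\qquad\text{and}\qquad\mathbb Ee^{-2\eta\psi_C(Z)}\le e^{-\eta\Lambda/200}.$$

**Proof.** Let $X=Z-\mathbb EZ$, $h_j(z)=b_j+\langle v_j,z-z_j\rangle$ and $\Gamma=\mathbb E\psi_C(X)$. Since $\max\{x,y\}=\frac12(x+y)+\frac12|x-y|$, Lemma 5(a) gives, for all $j$ and $j'$,
$$\Gamma\ge\tfrac12\big(h_j(0)+h_{j'}(0)\big)+\tfrac18\|v_j-v_{j'}\|.\tag{6}$$
In particular $h_j(0)\le\Gamma$. Let $+$ and $-$ index the anchors $\pm e_i/32$. Then
$$h_+(0)+h_-(0)\ge b_++b_--\tfrac1{32}\|v_+-v_-\|,$$
and (6) gives $\Gamma\ge\frac12(b_++b_-)+\frac7{64}\|v_+-v_-\|$. It follows that $\Gamma\ge0$, that $b_\pm\le2\Gamma$, and that $h_+(0)+h_-(0)\ge-\Gamma$. Hence $h_j(0)\ge-2\Gamma$ for every $j$.

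Applying (6) again gives $\|v_j-v_{j'}\|\le24\Gamma$ for all pairs. Also, the $i$-th coordinate of $v_+$ equals $32(b_+-h_+(0))$, which is at most $128\Gamma$ in absolute value. Thus $\|v_j\|_\infty\le152\Gamma$ for every $j$, and $\Lambda\le154\Gamma$. Therefore
$$\mathbb E\psi_C(Z)\ge\Gamma-\Lambda\|\mathbb EZ\|_1\ge\Lambda\big(\tfrac1{154}-\tfrac1{1000}\big)\ge\Lambda/200.$$

For the second claim, note that $|\psi_C(Z)|\le\Lambda+\max_j|\langle v_j,X\rangle|$, and that each $\langle v_j,X\rangle$ has variance at most $2d\Lambda^2$. Let $Y$ be a standard exponential variable. By Fact B and a union bound, $|\psi_C(Z)|$ is stochastically dominated by
$$\Lambda+\sqrt{2d}\,\Lambda\,(1+\log(2d)+Y)\le\sqrt d\,L\Lambda\,(1+Y).$$
We use $e^{-x}\le1-x+\frac12x^2e^{|x|}$, together with $2\eta\sqrt dL\Lambda\le\frac12$ and $\mathbb E[(1+Y)^2e^{(1+Y)/2}]=26\sqrt e\le44$. This gives
$$\mathbb Ee^{-2\eta\psi_C(Z)}\le1-\frac{\eta\Lambda}{100}+88\,dL^2\eta^2\Lambda^2\le1-\frac{\eta\Lambda}{200}.\qquad\blacksquare$$

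**Proof of Theorem 3.** In step 1 we use Fact C with $B=2N+2d$ and $\delta'=\delta/(3N)$. Exclude the failure of any call whose input obeys this bound, and the events of Lemmas 4 and 6. These have total probability at most $\delta$.

Adding a constant to $U$ does not affect the algorithm. For the analysis we therefore write the update as
$$U^{\rm new}=U-\beta(d+\bar U)+\eta(\psi_C-R-3).$$
Since $\beta<1$, the function $U$ stays convex. Let $D^{\rm past}$ be the sum of the final leads of the completed stages. We show by induction that, at the start of every stage,
$$U\le\eta D^{\rm past}\ \text{ on }\mathcal S,\qquad\int_{\mathcal S}e^{-U}\le\mathrm{vol}(\mathcal S),\tag{7}$$
where integrals are taken in the original coordinates. Both claims hold initially.

*Step 1 succeeds.* By (7), $U\le N$. Shrink $\mathcal S$ by a factor of 2 towards a minimizer of $U$. On the resulting set $U\le(N+\min U)/2$, so (7) gives $\min U\ge-N-2d$. Thus Fact C applies and (2) holds.

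*A completed stage preserves (7).* Suppose that the stage ends in round $k$. Then $C^+$ satisfies (4) for $D_k$, and $C^-$ satisfies it for $D_{k-1}$. If $k$ is the first round of the stage, the latter is trivial with $D_{k-1}=0$. Also $D_k\ge D_{k-1}-3$.

Write $C=(1-\lambda)C^-+\lambda C^+$. Since $|C^-|<\Lambda$, the triangle inequality gives $\lambda|C^+|\le2\Lambda$. Hence $(1-\lambda)|C^-|+\lambda|C^+|\le3\Lambda$. Take the corresponding convex combination of the two instances of (4), and maximize over $j$. With Lemma 5(c), this gives
$$D_k(z)\ge\psi_C(z)-R-3-42\tau\Lambda(d+\|z\|)\ge\psi_C(z)-R-3-\frac\beta\eta\big(d+\bar U(z)\big).$$
So $U^{\rm new}\le U+\eta D_k$, which preserves the first claim of (7). For the second, Cauchy–Schwarz and Lemmas 5(d) and 7 give
$$\begin{aligned}\log\frac{\int e^{-U^{\rm new}}}{\int e^{-U}}&\le\eta(R+3)+\beta d+\tfrac12\log\mathbb Ee^{2\beta\bar U(Z)}+\tfrac12\log\mathbb Ee^{-2\eta\psi_C(Z)}\\&\le\eta(R+3)+3\beta d-\frac{\eta\Lambda}{400}\\&=\eta\Lambda\,(0.001+0.00018-0.0025)<0.\end{aligned}$$

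*The unfinished stage.* Let $D$ be its final lead, or zero if there is no such stage. Its certificate has size less than $\Lambda$, so (4) and Lemma 5(c) give
$$\eta D(z)\ge-2\eta\sqrt d\,\Lambda(d+\|z\|)\ge-\tfrac12\big(d+\bar U(z)\big).$$
Since $\mathrm{Reg}=-D^{\rm past}-D$, (7) and Lemma 5(d) imply
$$\int_{\mathcal S}e^{\eta\,\mathrm{Reg}}\le\int_{\mathcal S}e^{-U+(d+\bar U)/2}\le e^{d/2}2^d\,\mathrm{vol}(\mathcal S)\le e^{2d}\,\mathrm{vol}(\mathcal S).$$

*Conclusion.* The function $\mathrm{Reg}$ is concave and varies by at most $N$. It is therefore at least $\mathrm{Reg}(a)-1$ on the set $(1-\frac1N)a+\frac1N\mathcal S$, whose volume is $N^{-d}\mathrm{vol}(\mathcal S)$. Hence
$$\mathrm{Reg}(a)\le1+\frac{d(2+\log N)}\eta\le\frac{dL}\eta=2\cdot10^7\,d^2L^3(R+3).$$
Finally, $m=O(d^2L)$ and $1/\varepsilon=O(d^{4.5}L)$, so $R=O(\alpha d^{5.5}L^3\sqrt N)$. $\blacksquare$

## A Proof of Theorem 1

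Let $f_k$ be the average of the $J_t$ over the steps of round $k$. It is convex, takes values in $[0,1]$, and is fixed in advance. Let $\mathcal F_k$ contain all randomness up to and including the choice of $a_k$. The noise of rounds $k,k+1,\dots$ is independent of $\mathcal F_k$.

**The run is accurate.** Fix a stage index, an arm index, a round $l$ and a number $n$. Let $I_k$ indicate that round $k$ is among the first $n$ plays of that arm in that stage. Then $I_k$ is $\mathcal F_k$-measurable and $\sum_kI_k\le n$. Put
$$S=\sum_kI_k\big(\ell_l(y_{kH})-\mathbb E[\ell_l(y_{kH})\mid\mathcal F_k]\big).$$
Hoeffding's lemma gives $\mathbb E\exp(\lambda S-\lambda^2\sum_kI_k/8)\le1$ for all real $\lambda$. Hence $\Pr(|S|>2\sqrt{nL})\le2e^{-8L}$. There are at most $mN^3$ choices of the four indices, so $|S|\le2\sqrt{nL}$ for all of them with probability at least $1-\delta$.

By mixing, each conditional expectation is within $T^{-1/2}\le n^{-1/2}$ of $f_l(a_k)$. Suppose that the bound on the implementation error holds. By Cauchy–Schwarz, replacing $n$ nominal outputs by the observed ones changes the average of $\ell_l$ by at most $\Delta/\sqrt n$. The run is therefore $\alpha$-accurate with probability at least $1-2\delta$.

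**Transients are paid for by switches.** For $k\ge2$, let $Y_k\in[0,1]$ be the average nominal cost that round $k$ would have had, on the same noise, if $a_{k-1}$ had been kept. This variable is $\mathcal F_{k+1}$-measurable. Mixing, applied from the start of round $k-1$, gives
$$\big|\mathbb E[Y_k\mid\mathcal F_{k-1}]-f_k(a_{k-1})\big|\le T^{-1/2}.$$
Apply the Azuma–Hoeffding inequality separately to even and odd $k$. With probability at least $1-\delta/2$,
$$\Big|\sum_{k\ge2}\big(Y_k-f_k(a_{k-1})\big)\Big|\le N/\sqrt T+2\sqrt{NL}.\tag{8}$$

The actual average nominal cost of round $k$ is at most
$$f_k(a_k)+2\cdot\mathbf 1\{a_k\ne a_{k-1}\}+\big(Y_k-f_k(a_{k-1})\big).$$
Indeed, this is an equality if there is no switch, and the expression is at least 1 otherwise.

The bound (8) also holds, with probability at least $1-\delta/2$, for the comparator that always plays $a$. The implementation error adds at most $\Delta\sqrt T$ to the learner's cost. Allowing for the first round and the leftover steps,
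$$\mathrm{regret}_T(a)\le H\,\mathrm{Reg}(a)+4H\sqrt{NL}+(\Delta+2)\sqrt T+3H.$$
Theorem 3 and $H\sqrt N\le\sqrt{HT}$ now give the regret bound. The total failure probability is at most $4\delta$.

**Running time.** Each round evaluates $H$ cost functions on at most $N$ stored outputs. The function $U$ is a weighted sum of at most $N$ maxima of $2d$ affine functions. Fact C is called at most $N$ times, with $B=2N+2d$. The remaining steps are elementary or are covered by Fact A. $\blacksquare$

**Optimality in $H$ and $T$.** We use the standard argument for delayed feedback. Let $T\ge2H$, $\mathcal S=[-1,1]$, and let $y_t$ be the parameter chosen at step $t-H+1$, or zero if $t<H$. In round $k$ use the cost $(1+\chi_ky)/2$, with independent uniform signs $\chi_k$, and use zero cost in the leftover steps.

The assumptions of Section 2.1 hold. Every output of round $k$ is determined before $\chi_k$ is revealed, so any learner has expected cost $NH/2$. In expectation, the better of $a=\pm1$ saves at least $\frac H2\mathbb E|\sum_{k=2}^N\chi_k|=\Omega(\sqrt{HT})$.

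## B Proof of Corollary 2

The parameter is $M$, so $d=H_0d_ud_o$ and $\mathcal S$ is a ball. The nominal system runs the learner's sequence of parameters with the true signals. Its state is $(x_t,o_{t-H_0},\dots,o_{t-1})$ and its output is $y_t=(x_t,u_t)$. The observed output $\tilde y_t=(\tilde x_t,\tilde u_t)$ comes from the real plant, which runs the same parameters with the estimates $\hat o_t$.

**Bounded costs.** Consider the zero-input trajectories started from 0 at times $s$ and $s+1$. They differ by at most $W$ at time $s+1$. Applying (1) and summing over $s$ bounds the zero-input trajectory by $\kappa W/\gamma$.

All controls have norm at most $R_{\mathcal M}W\sqrt{H_0}$. By (1), all outputs then have norm at most $R_{\max}=3\kappa\gamma^{-1}R_{\mathcal M}W\sqrt{H_0}$. On this ball the normalized costs
$$c_t'=\frac12+\frac{c_t-c_t(0)}{2R_{\max}}$$
take values in $[0,1]$.

**Mixing.** Let $H=H_0+1+\lceil\gamma^{-1}\log(\kappa T)\rceil$. If $H>T$ the corollary is trivial. Otherwise define $J_t(M)=\mathbb Ec_t'(y_H^M)$.

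Run $M$ from any reachable state and from the initial state, on the same noise. The controls agree from step $H_0+1$ onwards. By (1), the normalized costs of the two $H$-th outputs differ by at most $\kappa(1-\gamma)^{H-H_0-1}\le T^{-1/2}$. For $h>H$, condition on the state after $h-H$ steps, which is again reachable.

**Convexity.** Fix the noise, so that $u_t$ is linear in $M$. For $M_\lambda=\lambda M+(1-\lambda)M'$ with $\lambda\in[0,1]$, we have
$$x_t(M_\lambda)\preceq\lambda x_t(M)+(1-\lambda)x_t(M').$$
This follows by induction on $t$, using first the monotonicity and then the convexity of $\phi$. The costs are convex and nondecreasing in $x$, so every $J_t$ is convex.

**Implementation error.** On the event that the signal error is at most $C_o$, we have $\sum_t\|\tilde u_t-u_t\|^2\le R_{\mathcal M}^2H_0C_o^2$. By (1) and Young's convolution inequality,
$$\sum_t\|\tilde x_t-x_t\|^2\le(\kappa/\gamma)^2\sum_t\|\tilde u_t-u_t\|^2.$$
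So $\Delta=C_o/W$ is valid for the normalized costs. Apply Theorem 1 and multiply by $2R_{\max}$. $\blacksquare$

**Estimating additive noise.** As observed for linear systems in [23], disturbances can be recovered without exploration. Suppose that $x_{t+1}=\phi(x_t,u_t)+w_t$, with $\mathbb Ew_t=0$ and $\|w_t\|\le W$. Let an online regression algorithm predict the real plant's next state $\tilde x_{t+1}$ by $p_t$, with square-loss regret at most $R_{\rm sq}$ against $\phi$.

Let $\hat o_t$ be the projection of $\tilde x_{t+1}-p_t$ onto the ball of radius $W$, and put $r_t=p_t-\phi(\tilde x_t,\tilde u_t)$. Then $\|\hat o_t-w_t\|\le\|r_t\|$ and
$$\sum_t\|r_t\|^2\le R_{\rm sq}+2\sum_t\langle r_t,w_t\rangle.$$
By Hoeffding's lemma and Markov's inequality, the last term is at most $\frac12\sum_t\|r_t\|^2+4W^2\log(1/\delta)$ with probability at least $1-\delta$. We may therefore take
$$C_o^2=2R_{\rm sq}+8W^2\log(1/\delta).$$

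For $\phi(x,u)=Ax+Bu$, Vovk's forecaster [26], run on each coordinate, has
$$R_{\rm sq}\le\|(A\ B)\|_F^2+d_x(d_x+d_u)R_{\max}^2\log(1+TR_{\max}^2).$$
This gives $\tilde O(\sqrt T)$ regret in polynomial time for the linear systems of [9], under any unknown bounded zero-mean noise law.

## C Proof of Lemma 5

Write $\mu=\mathbb EZ$. For a unit vector $n$, the variable $X=\langle n,Z-\mu\rangle$ is log-concave, with mean zero and variance in $[1,2]$.

**(a)** By Fact B, the density of $X$ is at most 1. Hence $\mathbb E|X-b|\ge\int_0^{1/2}(1-2s)\,ds=\frac14$ for every $b$. Rescaling gives the claim.

**(b)** Suppose that $\langle n,z-\mu\rangle\le s$ on $\mathcal S$. Then $\frac14\le\mathbb E|X|=2\,\mathbb E\max\{X,0\}\le2s$. So every halfspace containing $\mathcal S$ contains the ball of radius $1/8$ around $\mu$.

**(c)** Let $n$ point from $\mu$ to $z$, and put $\lambda=1/(2(d+\bar U(z)))$. By Chebyshev's inequality, the set $A=\{z'\in\mathcal S:\langle n,z'-\mu\rangle\ge-2\}$ has probability at least $\frac12$. Convexity and $\bar U\ge0$ give
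$$\bar U((1-\lambda)z'+\lambda z)\le\bar U(z')+\lambda\bar U(z).$$
Therefore the set $(1-\lambda)A+\lambda z$ has probability at least
$$\tfrac12(1-\lambda)^de^{-\lambda\bar U(z)}\ge\tfrac12\big(1-\lambda(d+\bar U(z))\big)=\tfrac14.$$
On this set $X\ge\lambda\|z-\mu\|-2$. Since $\Pr(X\ge3)\le\frac29<\frac14$, we get $\|z-\mu\|\le10(d+\bar U(z))$. The claim follows from $\|\mu\|\le1$.

**(d)** Let $z_0$ minimize $U$. Then $\bar U((1-\lambda)z+\lambda z_0)\le(1-\lambda)\bar U(z)$. A change of variables gives
$$\int_{\mathcal S}e^{-(1-\lambda)\bar U(z)}\,dz\le\int_{\mathcal S}e^{-\bar U((1-\lambda)z+\lambda z_0)}\,dz\le(1-\lambda)^{-d}\int_{\mathcal S}e^{-\bar U(z)}\,dz.\qquad\blacksquare$$
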